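# How accurate can a graph Laplacian be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oracle inequality compares a data-driven graph Laplacian with the one that uses the best bandwidth. We ask how accurate this best graph Laplacian can be. For analytic data on a $d$-dimensional manifold and small bandwidths, we prove that its relative mean squared error is at least
$$(1+o(1))\,\frac{(\log n)^{1+d/2}}{2^{d+1}\,\Gamma(2+d/2)\;n},$$
whatever the manifold, the density and the function. The bound is attained, with its constant, in every even dimension. Among hypersurfaces it is attained only on the round two-sphere. For the coordinate map, in any codimension, it is attained only on complex projective spaces.

## 1 Introduction

Graph Laplacians are the usual way of reaching the Laplace-Beltrami operator from a point cloud. Let $X_1,\dots,X_n$ be drawn independently from a distribution $\mathrm P$ on a $d$-dimensional submanifold $M\subset\mathbb R^m$. The unnormalized graph Laplacian of a function $f$ is
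$$\hat\Delta_hf(y)=\frac1{nh^{d+2}}\sum_{i=1}^nK\Big(\frac{y-X_i}h\Big)\,[f(X_i)-f(y)],\qquad K(u)=(4\pi)^{-d/2}e^{-|u|^2/4}.$$

Its convergence for a fixed $f$ was established in [BN08, GK06, HAL07]. Singer [Si06] identified a bias of order $h^2$ and a variance of order $1/(nh^{d+2})$ for graph Laplacians, which gives a mean squared error of order $n^{-4/(d+6)}$. Recently, Bae and Polonik [BP26] proved uniform and Berry-Esseen bounds, and pointed out that curvature generally keeps the bias of kernel smoothing at order $h^2$. Chazal, Giulini and Michel [CGM16] select $h$ by Lepski's method. Their oracle inequality is stated for each individual $f$, so it says that the procedure benefits whenever the problem happens to be easy.

This raises a question that does not seem to have been considered: *how easy can the problem be, and on which manifolds is it easiest?* In Euclidean density estimation, nearly parametric rates are obtained with kernels that change sign [WL63]. Since $K$ is positive, one might expect that $n^{-4/(d+6)}$ cannot be improved.

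We show that curvature can cancel the bias to any order, and even to all orders. We then determine how far this can go. Theorem 3.1 lists the possible rates and gives a lower bound whose constant depends on $d$ only. Theorem 3.2 shows that the bound is attained, and Theorem 3.3 classifies the cases of equality in two settings. These statements concern the graph Laplacian at each fixed $(M,\mathrm P,f)$. They are not minimax bounds.

The underlying geometry is a mean value property over ambient balls. The closest earlier work concerns the *volume* of such balls, for small radii and mainly for hypersurfaces [KoP87, KaP89], and converses of Archimedes' theorem on slabs, from Blaschke to [GHL26]. Our examples rest on Archimedes' projection of the sphere, the simplest case of the exact stationary phase formula of [DH82].

Section 2 introduces the oracle risk and Section 3 states the results. Section 4 proves the lower bound. Sections 5 and 6 contain an explicit example and a discussion. The remaining proofs are in the appendix.

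## 2 The oracle risk of the graph Laplacian

Throughout, $M$ is a smooth compact connected submanifold without boundary, of dimension $d\ge1$, with volume measure $\mu$ and Euclidean diameter $D$. The distribution is $\mathrm P=p\mu$, with $p$ smooth and positive. The function $f$ is smooth and nonconstant, and may be vector valued. An important example is the *coordinate map* $f(x)=x$. Under uniform sampling, its graph Laplacian estimates a multiple of the mean curvature vector. We call $(M,\mathrm P,f)$ *analytic* if $M$, $p$ and $f$ are real analytic.

With $\Delta=\operatorname{div}\nabla$, the expectation $\Delta_hf=\mathbb E\hat\Delta_hf$ converges as $h\to0$ to
$$Lf=p\,\Delta f+2\langle\nabla p,\nabla f\rangle=p^{-1}\operatorname{div}(p^2\nabla f),$$
see [CL06, HAL07]. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle_{\mathrm P}$ for the norm and scalar product of $L^2(\mathrm P)$. This norm is equivalent to the $L^2(\mu)$ norm used in [CGM16]. Since
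$$\mathcal E(f):=\int_M|\nabla f|^2p^2\,d\mu=-\langle Lf,f\rangle_{\mathrm P}>0,$$
we can define the relative risk
$$R_n(h)=\frac{\mathbb E\|\hat\Delta_hf-Lf\|^2}{\|Lf\|^2}.$$
We use the constants
$$N=1+\frac d2,\qquad \gamma=\frac{\pi^{d/2}}{4\,\Gamma(N+1)},\qquad c_d=(8\pi)^{-d/2}\,2^N\gamma=\frac1{2^{d+1}\,\Gamma(N+1)}.$$

### 2.1 Bias and variance

Let $b_h=\Delta_hf-Lf$. The following proposition is a standard application of Laplace's method (Section A.1).

**Proposition 2.1.** *As $h\to0$, there is a uniform asymptotic expansion $b_h\sim\sum_{j\ge1}h^{2j}B_jf$. The $B_j$ are differential operators, and $B_1$ has principal part $\frac12p\Delta^2$. Moreover, with $o(1)$ independent of $n$,*
$$\|Lf\|^2R_n(h)=\|b_h\|^2+(1+o(1))\,\frac{(8\pi)^{-d/2}\,\mathcal E(f)}{nh^{d+2}}.\tag{1}$$

The *order* $\kappa$ of $(M,\mathrm P,f)$ is the first $j$ such that $B_jf\not\equiv0$, or $\infty$ if there is none. The usual situation is $\kappa=1$. Indeed $B_1$ is elliptic, so for given $(M,\mathrm P)$ the exceptional scalar functions lie in a finite-dimensional space.

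The bias can vanish by accident at a fixed bandwidth, and Section 5 gives an example. To set such accidents aside, we call $h_0>0$ *admissible* if $b_h\not\equiv0$ for all $0<h\le h_0$, and we define the oracle risk
$$R_n^*=\inf_{0<h\le h_0}R_n(h).$$
A lower bound on $R_n^*$ applies to every sequence of bandwidths tending to zero.

### 2.2 The mean value radius

For $y\in M$ and $s\ge0$, put
$$G_y(s)=\int_{|x-y|^2\le s}[f(x)-f(y)]\,d\mathrm P(x),\qquad F_y(s)=G_y(s)-\gamma s^NLf(y).$$
With $\tau=1/(4h^2)$, Fubini's theorem and the value of $\gamma$ give
$$b_h(y)=4\pi^{-d/2}\,\tau^{N+1}\int_0^\infty e^{-\tau s}F_y(s)\,ds.\tag{2}$$
The *mean value radius* is
$$\rho=\sup\{r\ge0:\ F_y(s)=0\text{ for all }y\in M\text{ and }0\le s\le r^2\}.$$
By (2), $\rho>0$ implies $\kappa=\infty$. Also, if $G_y(s)=c(y)s^N$ for small $s$, then necessarily $c(y)=\gamma Lf(y)$, because $b_h\to0$.

## 3 Results

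Our first theorem describes the possible behaviours of the oracle.

**Theorem 3.1.** *In both cases below an admissible $h_0$ exists, and the conclusion holds for every admissible $h_0$.*

*(i) If $\kappa<\infty$, then $R_n^*\asymp n^{-4\kappa/(4\kappa+d+2)}$.*

*(ii) If $\kappa=\infty$ and $(M,\mathrm P,f)$ is analytic, then $0<\rho\le D$ and*
$$R_n^*\sim\Theta\,c_d\,\frac{(\log n)^{1+d/2}}n,\qquad\text{where}\quad\Theta=\frac{\mathcal E(f)}{\gamma\rho^{d+2}\|Lf\|^2}\ \ge\ 1.$$
*Moreover, $\Theta=1$ if and only if $\rho=D$.*

Thus every analytic triple satisfies
$$R_n^*\ge(1+o(1))\,c_d\,\frac{(\log n)^{1+d/2}}n.\tag{3}$$
We call an analytic triple *extremal* if equality holds in (3), that is, if $\rho=D$.

To exhibit extremal triples, consider the complex projective space in its standard embedding,
$$\mathbb P^k=\{\psi\psi^*:\ \psi\in\mathbb C^{k+1},\ |\psi|=1\}.$$
It has dimension $d=2k$ and lies in the space of Hermitian matrices, with the Frobenius norm. The space $\mathbb P^1$ is a round two-sphere. Let $\sigma$ be the uniform probability on $\mathbb P^k$.

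**Theorem 3.2.** *Let $\mathrm P=\ell_0\sigma$ and let $f=\ell_1/\ell_0$ be nonconstant, where $\ell_0,\ell_1$ are linear and $\ell_0>0$ on $\mathbb P^k$. Then $(\mathbb P^k,\mathrm P,f)$ is extremal. In particular, (3) is sharp in every even dimension.*

*For $k\ge2$, there are also arbitrarily small deformations of the embedding, not similar to $\mathbb P^k$, for which the same $\mathrm P$ and $f$ have infinite order.*

The second assertion shows that the nearly parametric *rate* does not determine the manifold. The optimal *constant* does, in the following two settings.

**Theorem 3.3.** *Let $(M,\mathrm P,f)$ be analytic.*

*(i) Suppose that $f$ is the coordinate map, the codimension being arbitrary. The triple is extremal if and only if $d$ is even, $M$ is similar to $\mathbb P^{d/2}$, and $\mathrm P$ is uniform.*

*(ii) Suppose that $M$ is a hypersurface or a curve, $f$ being arbitrary. The triple is extremal if and only if $M$ is a round two-sphere and both $p$ and $pf$ are restrictions of affine functions.*

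For the mean curvature of a uniformly sampled hypersurface, there is nothing between the usual rate and the extremal one. No analyticity is needed here.

**Theorem 3.4.** *Let $M$ be a hypersurface, $\mathrm P$ uniform and $f$ the coordinate map. Unless $M$ is a round two-sphere, $\kappa=1$ and $R_n^*\asymp n^{-4/(d+6)}$.*

In higher codimension all the intermediate orders appear.

**Proposition 3.5.** *For every integer $k\ge1$, some linear function on some uniformly sampled product of round spheres has order $\kappa=k$.*

Finally, the approximation term in the oracle inequality of [CGM16] is comparable to $\sup_{h'\le h}\|b_{h'}\|$. Let $\bar R_n(h)$ be the relative risk with $\|b_h\|$ replaced by this supremum. For this version of the oracle, (3) holds along a subsequence without analyticity and without any restriction on $h$.

**Proposition 3.6.** *Every smooth triple satisfies*
$$\limsup_{n\to\infty}\ \frac n{(\log n)^{1+d/2}}\ \inf_{h>0}\bar R_n(h)\ \ge\ c_d.$$

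## 4 Proof of Theorem 3.1

Part (i) follows from (1), since $\|b_h\|^2\sim\|B_\kappa f\|^2h^{4\kappa}$. Part (ii) rests on two propositions. The first, proved in Section A.2, says that $\rho$ governs the decay of the bias.

**Proposition 4.1.** *If the triple is analytic and $\kappa=\infty$, then $\rho>0$ and $4h^2\log\|b_h\|\to-\rho^2$ as $h\to0$.*

The second bounds $\rho$, and is the reason why the constant in (3) is universal. We will use several times that, when $M$ is analytic, the level sets of $x\mapsto|x-y|^2$ are $\mathrm P$-null for every $y\in M$, since this function is analytic and nonconstant.

**Proposition 4.2.** *Every smooth triple satisfies $\rho\le D$ and*
$$\gamma\rho^{d+2}\|Lf\|^2\le\mathcal E(f).\tag{4}$$
*For an analytic triple, equality holds in (4) if and only if $\rho=D$.*

*Proof.* The function $G_y$ is constant on $[D^2,\infty)$ and $Lf\not\equiv0$, so $\rho\le D$. We may assume that $\rho>0$ and $\int f\,d\mathrm P=0$. Consider the self-adjoint operator on $L^2(\mathrm P)$
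$$\Lambda g(y)=\int_{|x-y|<\rho}[g(y)-g(x)]\,d\mathrm P(x).$$
It satisfies
$$\langle\Lambda g,g\rangle_{\mathrm P}=\frac12\iint_{|x-y|<\rho}|g(x)-g(y)|^2\,d\mathrm P\,d\mathrm P\le\frac12\iint|g(x)-g(y)|^2\,d\mathrm P\,d\mathrm P\le\|g\|^2.\tag{5}$$
Hence $0\le\Lambda\le I$, and therefore $\|\Lambda f\|^2\le\langle\Lambda f,f\rangle_{\mathrm P}$. By definition of $\rho$ we have $\Lambda f=-\gamma\rho^{d+2}Lf$, which gives (4).

Since $\Lambda-\Lambda^2\ge0$, equality means that $\Lambda(f-\Lambda f)=0$. By (5) and connectedness, the kernel of $\Lambda$ consists of the constants. Both $f$ and $\Lambda f$ have mean zero, so equality means that $\Lambda f=f$.

If $\Lambda f=f$, then (5) shows that $f(x)=f(y)$ whenever $|x-y|>\rho$. For $\rho<D$ this makes $f$ constant on an open set, which analyticity excludes. Conversely, if $\rho=D$, each open ball of radius $\rho$ centred on $M$ has full measure, and $\Lambda f=f$. ∎

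We now prove (ii). Proposition 4.1 shows that an admissible $h_0$ exists. Put $h_n(r)=r/\sqrt{2\log n}$. By (1), the variance part of $R_n(h_n(r))$ is equivalent to
$$V_n(r)=\frac{\mathcal E(f)}{\gamma r^{d+2}\|Lf\|^2}\;c_d\,\frac{(\log n)^N}n.$$
If $r<\rho$, then $\|b_{h_n(r)}\|^2=n^{-\rho^2/r^2+o(1)}=o(1/n)$. Hence $R_n^*\le(1+o(1))V_n(r)$.

If $r>\rho$, choose $r'\in(\rho,r)$. By Proposition 4.1 and continuity in $h$, there is $c>0$ such that $\|b_h\|^2\ge ce^{-r'^2/(2h^2)}$ on $(0,h_0]$. For $h\ge h_n(r)$ this is at least $cn^{-r'^2/r^2}$, which is of larger order than $V_n(r)$. For $h\le h_n(r)$, the variance part alone is at least $(1+o(1))V_n(r)$.

Letting $r\to\rho$ from both sides gives $R_n^*\sim V_n(\rho)$. Proposition 4.2 completes the proof. ∎

## 5 Illustration on the sphere

The experiment in [CGM16] uses $n=10^6$ uniform points on the unit sphere $\mathbb S^2$. On this sphere, the risk of a coordinate function can be computed exactly. The variable $s=|X-y|^2$ is uniform on $[0,4]$, and $\mathbb E[X\mid s]=(1-s/2)y$. Writing $\Phi(u)=1-(1+u)e^{-u}$, we obtain $\Delta_hf=\Phi(h^{-2})Lf$ and
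$$R_n(h)=\big(1-\Phi(h^{-2})\big)^2+\frac1n\Big[\frac{\Phi(2h^{-2})}{4h^4}-\Phi(h^{-2})^2\Big].$$
It follows that $R_n^*\sim(\log n)^2/(16n)$, in agreement with $c_2=1/16$.

For $n=10^6$, the minimum is about $2.1\times10^{-5}$ and is reached near $h=0.34$. The asymptotic formula gives $1.2\times10^{-5}$. The optimal bandwidth has order $(\log n)^{-1/2}$. It therefore lies above the theoretical grid of [CGM16], whose elements are at most $1/\log n$.

On the unit circle, the same computation gives $\Delta_hf=\lambda(h)Lf$, where $\lambda(h)=1+\frac34h^2+O(h^4)$ as $h\to0$ and $\lambda(h)\to0$ as $h\to\infty$. So $\kappa=1$, and yet $\lambda(h)=1$ at some fixed bandwidth. This is the accident excluded by the choice of $h_0$.

## 6 Discussion

For analytic data, the rate of the oracle is either one of a discrete list of powers of $n$, or nearly parametric. In the second case its constant is determined by the mean value radius, and the smallest possible constant depends on the dimension only.

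Two questions remain open. We have not classified the extremal triples for a single scalar function when both the dimension and the codimension are at least two; the only ones we know are those of Theorem 3.2. We also do not know whether infinite order can occur in odd dimension, where (3) holds but may not be sharp.

## Appendix: Proofs

We write $(a)_j=a(a+1)\cdots(a+j-1)$, and $\omega_d$ for the volume of the unit ball of $\mathbb R^d$.

### A.1 Proof of Proposition 2.1

By the Morse lemma, there are charts $x=\chi_y(\xi)$ around $y$, depending smoothly on $y$ locally, in which $|x-y|^2=|\xi|^2$. The differential of $\chi_y$ at $0$ is an isometry. Let $g_y(\xi)$ be the density of $(f-f(y))\mathrm P$ in this chart. The complement of the chart contributes an exponentially small term, so Taylor's formula gives, uniformly in $y$,
$$\Delta_hf(y)\sim\sum_{j\ge0}\frac{h^{2j-2}}{j!}\,\Delta_\xi^jg_y(0).$$
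The term $j=0$ vanishes, the term $j=1$ is the limit $Lf(y)$, and the term $j=2$ has principal part $\frac12h^2p\Delta^2f$.

By independence, the integrated variance is
$$\frac1n\Big[h^{-2d-4}\iint K\Big(\frac{y-x}h\Big)^2|f(x)-f(y)|^2\,d\mathrm P\,d\mathrm P-\|\Delta_hf\|^2\Big].$$
The last term is bounded. Substituting $\xi=hu$ in the first and using $\int_{\mathbb R^d}K(u)^2u_iu_j\,du=(8\pi)^{-d/2}\delta_{ij}$ gives (1). ∎

### A.2 Proof of Proposition 4.1

*Positivity of $\rho$.* Let $r_0>0$ be the reach of $M$, and fix $y\in M$. The function $s_y(x)=|x-y|^2$ has no critical value in $(0,r_0^2)$. Indeed, at a critical point $x$ with $|x-y|<r_0$ the vector $y-x$ is normal, so $x$ is the point of $M$ nearest to $y$, and $x=y$. Transporting level sets by the analytic flow of $\nabla s_y/|\nabla s_y|^2$ shows that $F_y$ is analytic on $(0,r_0^2)$.

In an analytic Morse chart, we obtain a convergent expansion $F_y(s)=\sum_{j\ge0}a_js^{d/2+j}$ for small $s$. By (2), a first nonzero coefficient $a_j$ would make $b_h(y)$ equivalent to a nonzero multiple of $h^{2j-2}$. This contradicts $\kappa=\infty$. So $F_y=0$ on $[0,r_0^2)$, and $\rho\ge r_0$.

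*Upper bound.* Since $|F_y(s)|\le C(1+s^N)$, formula (2) gives $\|b_h\|\le C'\tau^Ne^{-\tau\rho^2}$ for $\tau\ge1$.

*Lower bound.* We must rule out oscillations of $F_y$. We use two published facts.

- If $g(s,\xi)$ is globally subanalytic and integrable in $\xi$ for each $s$, then $s\mapsto\int g(s,\xi)\,d\xi$ is definable in the structure $\mathbb R_{\mathrm{an},\exp}$ [CM11].
- Every subset of $\mathbb R$ definable in this structure is a finite union of points and intervals [DM94].

Cut $M$ into finitely many subanalytic pieces, each relatively compact in an analytic chart. The two facts then show that, for fixed $y$ and $a\ge0$, each coordinate of $F_y$ is positive, negative or zero throughout some interval $(a,a+\varepsilon)$.

Let $r>\rho$. The function $F$ is jointly continuous, because level sets of $s_y$ are null. So there are $s_0\le r^2$, a nonempty open set $U\subset M$ and a coordinate of $F$, still denoted by $F$, such that $F_y(s_0)\ne0$ for all $y\in U$.

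Fix $y\in U$ and let $a=\inf\{s:F_y(s)\ne0\}$. By continuity, $a<s_0$ and $F_y(a)=0$. Hence $F_y$ has a constant nonzero sign on some interval $(a,a+\varepsilon)$, and we may assume that $a+\varepsilon<s_0$. For $\tau\ge1$ it follows that
$$\Big|\int_0^\infty e^{-\tau s}F_y(s)\,ds\Big|\ge c_y\,e^{-\tau(a+\varepsilon/2)}-C\,e^{-\tau(a+\varepsilon)},\qquad c_y>0.$$
Thus $e^{\tau r^2}|b_h(y)|\to\infty$ for every $y\in U$. Fatou's lemma gives $e^{\tau r^2}\|b_h\|\to\infty$. ∎

### A.3 Proof of Theorem 3.2

Fix $y=\varphi\varphi^*$. Write $x=\psi\psi^*$ with $\psi=\zeta\varphi+w$ and $w\perp\varphi$. Then $|x-y|^2=2|w|^2$, and $D^2=2$. If $\psi$ is uniform on the unit sphere, Archimedes' projection theorem says that $w$ is uniform in the unit ball of $\varphi^\perp\simeq\mathbb R^{2k}$. The argument of $\zeta$ is uniform and independent of $w$.

We may take $f$ scalar. Then
$$[f(x)-f(y)]\,d\mathrm P(x)=[\ell_1(x)-f(y)\ell_0(x)]\,d\sigma(x)=\psi^*C\psi\;d\sigma(x),$$
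for a Hermitian matrix $C$ with $\varphi^*C\varphi=0$. Averaging over the argument of $\zeta$ replaces $\psi^*C\psi$ by $w^*Cw$. Therefore
$$G_y(s)=\frac1{\omega_{2k}}\int_{|w|\le1,\ |x-y|^2\le s}w^*Cw\;dw.\tag{6}$$
By homogeneity, this equals $c(y)s^{k+1}$ for $0\le s\le2$. Hence $\rho=D$.

For the deformations, let $\beta$ be a Hermitian quadratic form on $\bigwedge^2\mathbb C^{k+1}$. We can write $\beta(\psi\wedge\varphi)=S(x,y)$, where $S$ is a symmetric real bilinear form on Hermitian matrices that depends linearly on $\beta$. Since $S(x,x)=0$ on $\mathbb P^k$,
$$\beta(\psi\wedge\varphi)=-\tfrac12S(x-y,x-y).$$
For $\beta=2|\cdot|^2$, the form $-\frac12S$ is the Frobenius product on traceless matrices. For nearby $\beta$, it is therefore another Euclidean structure on the affine space of matrices of trace one.

In this structure, $|x-y|^2=\beta(w\wedge\varphi)$ is a positive definite quadratic form in $w$. Formula (6) still holds. It gives $G_y(s)=c(y)s^{k+1}$ as long as the ellipsoid $\{\beta(w\wedge\varphi)\le s\}$ lies in the unit ball. Hence $\rho>0$ and $\kappa=\infty$.

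When $k\ge2$, we can choose $\beta$ so that, for some $\varphi$, this quadratic form has two distinct eigenvalues on $\varphi^\perp$. The squared distance to $y$ then has at least three critical values, whereas on $\mathbb P^k$ it has two. So the two embeddings are not similar. ∎

### A.4 Proof of Theorem 3.3

Sufficiency follows from Theorem 3.2. For necessity, rescale so that $D=1$, and subtract a constant so that $\int f\,d\mathrm P=0$. Then $G_y(1)=-f(y)$, so extremality gives $G_y(s)=-s^Nf(y)$ on $[0,1]$. Equivalently, for all $y\in M$ and all bounded measurable $\phi$,
$$\int\phi(|x-y|^2)\,[f(y)-f(x)]\,d\mathrm P(x)=f(y)\int_0^1\phi(s)\,Ns^{N-1}\,ds.\tag{7}$$

#### A.4.1 The coordinate map

Here $f(x)=x$, and the origin is the mean of $X\sim\mathrm P$. Let $\nu_y$ be the law of $s=|X-y|^2$. It has no atoms.

*Step 1: the law of the distance.* For smooth $\phi$, let $V(z)=\mathbb E\,\phi(|X-z|^2)$. By (7), $\nabla V(y)=2y\int_0^1\phi'(s)Ns^{N-1}ds$ for $y\in M$. Since $M$ is connected,
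$$V(y)-|y|^2\int_0^1\phi'(s)\,Ns^{N-1}\,ds$$
is constant on $M$. Integrating by parts, we find that the signed measure
$$\nu_y-N|y|^2\big(\delta_1-(N-1)s^{N-2}\,ds\big)$$
on $[0,1]$ does not depend on $y$. Its mass at $1$ is $-N|y|^2$, so $|y|$ is a constant $R$.

Consequently $\langle y-x,y\rangle=|x-y|^2/2$ on $M$. The scalar product of (7) with $y$ gives $\nu_y=2R^2Ns^{N-2}ds$. As $\nu_y$ is a probability, we obtain, using (7) once more,
$$2R^2=1-\frac1N,\qquad\nu_y=(N-1)s^{N-2}\,ds,\qquad\mathbb E[y-X\mid s]=\frac{Ns}{N-1}\,y.\tag{8}$$
In particular $\nu_y([0,s])=s^{d/2}$. Letting $s\to0$ gives $\omega_d\,p(y)=1$, so $\mathrm P$ is uniform.

*Step 2: moments.* Replace each $x\in M$ by $(\sqrt2\,x,N^{-1/2})\in\mathbb R^{m+1}$. This is a similarity, and we keep the letter $s$ for the original squared distance. Put $e=(0,N^{1/2})$. Then $|x|=1$, $\langle e,x\rangle=1$, $|e|^2=N$ and $\mathbb EX=e/N$. Formula (8) becomes
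$$\langle X,y\rangle=1-s,\qquad\mathbb E[X\mid s]=(1-s)\,y+\frac s{N-1}\,(e-y).$$
Since $\mathbb E(1-s)^j=j!/(N)_j$, we deduce that
$$(N)_{j+1}\,\mathbb E[\langle X,y\rangle^jX]=j!\,(e+jy),\qquad y\in M.\tag{9}$$
Let $W$ be the linear span of $M$, which contains $e$. For $j=1$, (9) extends by linearity to
$$(N)_2\,\mathbb E[X\otimes X]=I+e\otimes e\quad\text{on }W.\tag{10}$$
Taking traces gives $\dim W=N^2$. As $2N$ is an integer, so is $N$. Hence $d$ is even.

*Step 3: a product for which $M$ consists of idempotents.* We build a commutative product from third moments, as is done for Norton algebras [CGS78]. For $a\in W$, define a symmetric operator $J_a$ on $W$ by
$$2J_a=(N)_3\,\mathbb E[\langle X,a\rangle\,X\otimes X]-\langle e,a\rangle(I+e\otimes e)-e\otimes a-a\otimes e.\tag{11}$$
The form $\langle J_ab,c\rangle$ is symmetric in $a,b,c$. In particular $J_ab=J_ba$. Formula (10) gives $J_e=I$, and (9) with $j=2$ gives
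$$J_yy=y,\qquad y\in M.\tag{12}$$
The trace of (11) is
$$2\operatorname{tr}J_y=(N+1)(N+2)-(N^2+N)-2=2N.$$
Now multiply (11), for $a=y$, by $J_y$ and take the trace. We have $J_ye=y$ and $\langle J_yX,X\rangle=\langle J_XX,y\rangle=\langle X,y\rangle$. Hence
$$2\operatorname{tr}J_y^2=(N)_3\,\mathbb E\langle X,y\rangle^2-N-1-2=2(N+2)-N-3=N+1.$$

Differentiating (12) gives $J_yv=v/2$ for $v\in T_yM$. The eigenvalue $1$ on $y$ and the eigenvalue $1/2$ on $T_yM$ contribute $1+d/4=(N+1)/2$ to $\operatorname{tr}J_y^2$. This is the whole trace, so all other eigenvalues vanish. Writing $\Pi_y$ for the orthogonal projection on $T_yM$, we have proved that
$$J_y=y\otimes y+\tfrac12\Pi_y.\tag{13}$$

*Step 4: geodesics are circles.* Let $y(t)$ be a unit speed geodesic, and put $v=y'$ and $w=y''$. The vector $w$ is normal and $\langle w,y\rangle=-1$, so (13) gives $J_yw=-y$. Differentiating (12) twice then gives $w=2J_vv-2y$. Differentiating these two identities, we get
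$$J_vw+J_yw'=-v,\qquad w'=4J_vw-2v.$$
Hence $(I+4J_y)w'=-6v$. By (13), $I+4J_y$ is invertible and multiplies $v$ by $3$. Thus $y'''=-2y'$, and the geodesic is a plane circle.

We now use the theorem of Little and Sakamoto [Li76, Sa77]. A compact connected submanifold of Euclidean space of dimension at least two, all of whose geodesics are plane curves, is similar to a round sphere or to a standardly embedded real, complex, quaternionic or octonionic projective space.

On such a space, scaled to have diameter one, the squared distance from a fixed point to a uniform point has law $\mathrm{Beta}(d/2,\delta/2)$. Here $\delta=d$ for the sphere, and $\delta=1,2,4,8$ respectively for the projective spaces. By (8), $\delta=2$. So $M$ is similar to $\mathbb P^{d/2}$. ∎

#### A.4.2 Curves and hypersurfaces

We work with any nonconstant coordinate of $f$, so that $f$ is scalar and $\{f\ne0\}$ is dense. By (7),
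$$\int_{|x-y|^2>1-\varepsilon}[f(y)-f(x)]\,d\mathrm P(x)=Nf(y)\,\varepsilon+O(\varepsilon^2).\tag{14}$$

*Step 1: curves are excluded.* Suppose that $d=1$, and take $y$ with $f(y)\neq0$. Finitely many points are at distance $1$ from $y$. Near each of them, $1-|x-y|^2=\xi^{2i}$ for some integer $i\ge1$ and some analytic coordinate $\xi$. Its contribution to (14) is a convergent series in odd powers of $\varepsilon^{1/(2i)}$. None of these powers equals $\varepsilon$, which contradicts (14).

*Step 2: the antipodal map.* Let now $M$ be a hypersurface with $d\ge2$. By (14), every $y$ with $f(y)\ne0$ is at distance $1$ from some $y^*\in M$. By density and compactness, this holds for all $y\in M$.

The vector $\mathbf n(y)=y^*-y$ is a unit normal at $y$. The point $y^*$ is unique, since the two points $y\pm\mathbf n(y)$ are at distance $2$. The map $y\mapsto y^*$ has a closed graph, so the unit normal field $\mathbf n$ is continuous, and hence smooth. Thus $y\mapsto y^*$ is a smooth involution. We write $u^*(y)=u(y^*)$ for any function $u$.

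Let $A=-d\mathbf n$ be the shape operator. For $x\in M$ near $y$, with tangential coordinate $\xi$,
$$|x-y^*|^2=1-\langle(A_y-I)\xi,\xi\rangle+O(|\xi|^3).\tag{15}$$
Hence $A\ge I$. The differential of the involution is $I-A$, and it is invertible. So $A>I$, and the Jacobian $j=\det(A-I)$ satisfies $j^*=1/j$.

*Step 3: $M$ is a two-sphere.* As in Blaschke's converse of Archimedes' theorem (see [GHL26]), we read the curvature from small caps. By (15) with $y$ and $y^*$ exchanged, the left side of (14) is
$$\omega_d\,\varepsilon^{d/2}\big[\sqrt j\,p^*(f-f^*)(y)+o(1)\big].$$
This forces $d=2$. Evaluating at $y$ and at $y^*$, we obtain
$$\pi j^{1/2}p^*(f-f^*)=2f,\qquad\pi j^{-1/2}p\,(f^*-f)=2f^*.$$
The first identity shows that $f\ne f^*$ on a dense set. Subtracting the second from the first therefore gives
$$\pi\,(jp^*+p)=2\sqrt j.$$
Integrate over $M$. A change of variables gives $\int jp^*\,d\mu=1$, so $\int\sqrt j\,d\mu=\pi$.

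On the other hand, each principal curvature $\lambda$ satisfies $\sqrt{\lambda-1}\le\lambda/2$, with equality only for $\lambda=2$. The closed surface $M$ has positive curvature, so the Gauss-Bonnet theorem gives
$$\pi=\int\sqrt j\,d\mu\le\frac14\int\det A\,d\mu=\pi.$$
Hence $A=2I$, and $M$ is a sphere of radius $1/2$.

*Step 4: the density and the function.* Let $g=pf$, and let $p_l,g_l$ be the spherical harmonic components of degree $l$ of $p$ and $g$. Apply (7) to $\phi(s)=P_l(1-2s)$, where $P_l$ is the Legendre polynomial. The Funk-Hecke formula gives
$$\frac\pi{2l+1}\,(fp_l-g_l)=f\int_0^1P_l(1-2s)\,2s\,ds.$$
The integral is $-1/3$ for $l=1$, and it vanishes for $l\ge2$. So $g_1=f\,(p_1+1/\pi)$, and $g_l=fp_l$ for $l\ge2$. Eliminating $f$,
$$g_l/\pi=g_1p_l-g_lp_1,\qquad l\ge2.$$
The two sides have opposite parities under the antipodal map. Hence $g_l=0$, and then $p_l=0$, for all $l\ge2$. So $p$ and $pf$ are affine. This conclusion is unchanged when a constant is added to $f$. ∎

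### A.5 Proof of Theorem 3.4

Let $\mathbf n$ be a unit normal field, $A=-d\mathbf n$ and $H=\operatorname{tr}A$. Write points near $M$ as $z=y+r\mathbf n(y)$, and set
$$\eta=\tfrac12\log\det(I-rA)=-\tfrac12rH-\tfrac14r^2|A|^2-\tfrac16r^3\operatorname{tr}A^3+O(r^4).$$
Laplace's method with parameters gives an expansion that can be differentiated term by term,
$$u(z,t):=(4\pi t)^{-d/2}\int_Me^{-|x-z|^2/(4t)}\,d\mu(x)\sim e^{-r^2/(4t)}\sum_{i\ge0}a_i(z)\,t^i,\qquad a_0=e^{-\eta}.$$
For the coordinate map, $\Delta_hf(y)=2p\,\nabla_zu(y,h^2)$. Hence $B_1f=2p\,\nabla_za_1$ on $M$.

Suppose that $B_1f=0$. Then $a_1$ is constant on $M$. Symmetrizing in $x$ and $y$ gives
$$\int_M\langle y,\nabla_zu(y,t)\rangle\,d\mu(y)=-\Big(t\partial_t+\frac d2\Big)\int_Mu(y,t)\,d\mu(y).$$
The coefficient of $t$ shows that $\int_Ma_1\,d\mu=0$. So $a_1$ and its gradient vanish on $M$, that is, $a_1=O(r^2)$.

The function $t^{-1/2}u$ solves the heat equation in $\mathbb R^{d+1}$. The ambient Laplacian is $\Delta_z=\partial_r^2+2\eta_r\partial_r+\Delta_{M_r}$, where $M_r$ is the parallel hypersurface. Substituting the expansion gives
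$$\Delta_za_0=(1+r\partial_r+r\eta_r)\,a_1=O(r^2).$$
Since $\eta=O(r)$, this says that $\eta_{rr}+\eta_r^2+\Delta\eta=O(r^2)$. The coefficients of $1$ and $r$ give
$$H^2=2|A|^2,\qquad\Delta H=H|A|^2-2\operatorname{tr}A^3.\tag{16}$$
The first of these equations also arises for volumes of small balls [KoP87, KaP89].

Pair Simons' identity $\Delta A=\nabla^2H+HA^2-|A|^2A$ with $A$, and integrate. By (16), $H\operatorname{tr}A^3-|A|^4=-\frac12H\Delta H$. Therefore
$$\int|\nabla A|^2=\int|\nabla H|^2+\frac12\int H\Delta H=\frac12\int|\nabla H|^2.\tag{17}$$

Where $A\ne0$, differentiating $H^2=2|A|^2$ and applying the Cauchy-Schwarz inequality gives $|\nabla H|^2\le2|\nabla A|^2$. On $\{A=0\}$, we have $\nabla H=0$ almost everywhere. So (17) forces equality on $\{A\ne0\}$, which means that $\nabla_vA=\theta(v)A$ there, for some one-form $\theta$.

The Codazzi equation now reads $\theta(v)Aw=\theta(w)Av$. At a point where $\theta\ne0$, this makes $A$ of rank one, which contradicts $H^2=2|A|^2$. Hence $\theta=0$, and $H$ is constant. By Alexandrov's theorem $M$ is a round sphere, and (16) gives $d^2=2d$. So $d=2$. In every other case $\kappa=1$, and Theorem 3.1(i) applies. ∎

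### A.6 Proof of Proposition 3.5

For a product $Y$ of round spheres, let $g_Y(t)$ be the formal expansion at $t=0$ of
$$(4\pi t)^{-\dim Y/2}\int_Ye^{-|x-y|^2/(4t)}\,d\mu(x).$$
It does not depend on $y\in Y$, and it is multiplicative under products. Dividing all radii by $\sqrt u$ replaces $t$ by $ut$.

Take $M=\mathbb S^2\times Y$, and let $f$ be a coordinate of the first factor. By Section 5, $\Delta_hf$ has the expansion $g_Y(h^2)Lf$. It is thus enough to find $Y$ such that $\log g_Y=ct^k+O(t^{k+1})$ with $c\ne0$.

On $\mathbb S^q$, the squared distance has density proportional to $[s(1-s/4)]^{q/2-1}$. Hence
$$g_{\mathbb S^4}=1-2t,\qquad g_{\mathbb S^1}=\sum_{i\ge0}\frac{(1/2)_i^2}{i!}\,t^i.$$
All coefficients of positive degree of $\log g_{\mathbb S^4}$ are negative. Those of $\log g_{\mathbb S^1}$ are positive, by induction, because $w=t(\log g_{\mathbb S^1})'$ satisfies $w=t\,[\,tw'+(w+\frac12)^2\,]$.

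For $u>0$, let $v_+(u),v_-(u)\in\mathbb R^k$ be the coefficients of $t,\dots,t^k$ in $\log g_{\mathbb S^1}(ut)$ and $\log g_{\mathbb S^4}(ut)$. Any nonzero linear form takes opposite signs on $v_+(u)$ and $v_-(u)$ for small $u$. By the separation theorem, the combinations of these vectors with nonnegative rational weights are therefore dense in $\mathbb R^k$.

The image of $(u_1,\dots,u_k)\mapsto\sum_iv_+(u_i)$ contains an open set, since the Jacobian is a nonzero multiple of a Vandermonde determinant. So $(0,\dots,0,1)$ is the sum of a point of this image and a nonnegative rational combination. Clearing denominators gives the required product $Y$. ∎

### A.7 Proof of Proposition 3.6

Let $r>r'>\rho$. We claim that $\|b_{h_i}\|\ge e^{-r'^2/(4h_i^2)}$ along some sequence $h_i\to0$.

Suppose not. The primitive $\tilde F_y(s)=\int_0^sF_y$ is jointly continuous in $(y,s)$. For a continuous function $g$ on $M$, put $\phi(s)=\langle\tilde F_\cdot(s),g\rangle_{\mathrm P}$. By (2), the Laplace transform of $\phi$ is $O(e^{-\tau r'^2})$. Hence
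$$\int_0^{r'^2}e^{\tau(r'^2-s)}\phi(s)\,ds$$
stays bounded as $\tau\to\infty$. By the theorem on bounded moments [Yo80, VI.5], a continuous function with this property vanishes on $[0,r'^2]$. Since $g$ is arbitrary and $F_y$ is right-continuous, this gives $\rho\ge r'$, a contradiction.

Now take $n_i=\lceil e^{r^2/(2h_i^2)}\rceil$. For $h\ge h_i$, the bias part of $\bar R_{n_i}(h)$ is at least $n_i^{-r'^2/r^2}/\|Lf\|^2$. For $h\le h_i$, the variance part is at least $(1+o(1))V_{n_i}(r)$. The upper limit in the statement is therefore at least
$$c_d\,\frac{\mathcal E(f)}{\gamma r^{d+2}\|Lf\|^2}.$$
Letting $r\downarrow\rho$ and applying (4) concludes the proof. ∎
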